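\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Moment inequalities for inverse stochastic dominance\\ that survives background risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Usual stochastic dominance is preserved when an independent background risk is added to both sides. Inverse stochastic dominance of degree $n\ge 3$ is not. We ask which comparisons survive every integrable background risk, and give two answers. First, whatever the degree, such a comparison between two different distributions with finite third moments forces a strict lexicographic inequality among their first three moments. Thus Fishburn's list of $n$ moment inequalities stops at three. Second, for variables with finite moments of all orders, we determine exactly when all sufficiently noisy background risks produce strict inverse dominance. The dominating variable must have a larger mean; or the same mean and a smaller variance; or the same mean and variance, a larger third moment, and a characteristic function of no smaller modulus near the origin. This criterion is the same for every $n\ge 3$.

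\medskip
\noindent\textbf{MSC2020 subject classification}: 60E15, 60E10, 91B06
\end{abstract}

\section{Introduction}

A stochastic dominance rule records the comparisons of risks on which a whole class of decision makers agrees. General accounts can be found in \citet{MS02} and \citet{SS07}.

Two hierarchies of such rules are in common use. The \emph{$n$-th degree stochastic dominance} ($n$-SD, written $\le_n$) compares iterated integrals of distribution functions, and belongs to expected utility theory. The \emph{$n$-th degree inverse stochastic dominance} ($n$-ISD, written $\le_n^-$) of \citet{MS89} compares iterated integrals of quantile functions. It belongs to the dual theory of \citet{Yaa87} and to inequality measurement; see \citet{WY98}, \citet{DC10}, \citet{ELS20} and \citet{AHM21}. The two hierarchies agree for $n=1,2$ and separate afterwards.

The $n$-SD is closely tied to the first $n$ moments. If $X<_nY$ and these moments are finite, then they cannot all agree, and the first difference has a prescribed sign \citep{Fish80,Obr84}. Conversely, such a moment inequality produces an independent background risk $W$ with $X+W<_nY+W$. This was shown by \citet{PST20} for $n=1,2$ and by \citet{GZH26} for general $n$; see \citet{MPST24} for consequences in decision theory. For the $n$-ISD, \citet{GZH26} study expected minimum order statistics in place of moments, and ask whether conditions on them yield one background risk that creates $n$-ISD.

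We consider a different question, which does not arise for the $n$-SD. As \citet{PST20} point out, their conclusion holds for every background risk that is \emph{noisier} than $W$, that is, of the form $W+Z$ with $Z$ independent. This is automatic, because the $n$-SD is closed under convolution. It matters in applications, since one seldom knows all the risks that a decision maker bears. For $n\ge3$ the $n$-ISD is not closed under convolution, and a ranking may be destroyed by further noise. So we ask: \emph{which inverse dominance rankings survive every background risk, and when can a background risk create a ranking that survives?}

Write $X\prec_nY$ if $X+Z<_n^-Y+Z$ for every independent integrable $Z$, and let $\vp_X$ be the characteristic function of $X$. Our results, for any $n\ge3$, are the following.

\begin{itemize}
\item[1.] Suppose that $X\prec_nY$ and that the third moments are finite. Then
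$$(\E[X],\,-\Var(X),\,\E[X^3])<(\E[Y],\,-\Var(Y),\,\E[Y^3])$$
in the lexicographic order (Theorem \ref{th-third} and Corollary \ref{co-lex}). In particular, if two different distributions share their first three moments, some background risk of arbitrarily small variance makes them incomparable in the ISD of every degree at once (Corollary \ref{co-generic}).

\item[2.] Suppose that $X$ and $Y$ have finite moments of all orders. There is an integrable $W$ with $X+W\prec_nY+W$ if and only if the lexicographic inequality above holds and, in case the first two moments agree, $|\vp_X|\le|\vp_Y|$ near the origin (Theorem \ref{th-main}).

\item[3.] Although this criterion does not involve $n$, the relations $\prec_3,\prec_4,\ldots$ are all different (Proposition \ref{pr-strict}). It is the background risk $W$ that makes the hierarchy collapse to its third level.
\end{itemize}

\noindent When the means or the variances differ, the ``if'' part of the second result is due to \citet{PST20}. The necessary conditions and the third-order case appear to be new.

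Section \ref{sect-2} collects definitions and two lemmas. The moment inequalities are proved in Section \ref{sect-3}, and the characterization in Section \ref{sect-4}. Appendix \ref{app-test} constructs a test function needed in Section \ref{sect-3}, and Appendix \ref{app-proofs} contains two remaining proofs.

\section{Preliminaries}
\label{sect-2}

Let $L^r$ denote the random variables with finite $r$-th absolute moment. In sums such as $X+W+Z$ the summands are always independent. We write $P_X$, $F_X$ and $F_X^{-1}$ for the law, the distribution function and the left-continuous quantile function of $X$. The Fourier transform is $\widehat h(t)=\int e^{itx}h(x)\dd x$, and integrals without limits are over $\R$. Put $\la x\ra=1+|x|$ and, for a signed measure or a density $\lambda$,
$$\|\lambda\|=\int\la x\ra\,|\lambda|(\mathrm{d}x).$$
Since $\la x+y\ra\le\la x\ra\la y\ra$, we have $\|\lambda_1*\lambda_2\|\le\|\lambda_1\|\,\|\lambda_2\|$. The letter $C$ denotes a finite constant whose value may change.

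\subsection{The $n$-ISD}

Set $F_X^{[n]}(x)=\E[(x-X)_+^{n-1}]/(n-1)!$ for $n\ge2$. For $X\in L^1$, set $F_X^{[-1]}=F_X^{-1}$ and $F_X^{[-n]}(p)=\int_0^pF_X^{[-n+1]}(u)\dd u$. For $X,Y\in L^1$, write
$$D_n^{X,Y}=F_Y^{[-n]}-F_X^{[-n]},\qquad H^{X,Y}=F_X^{[2]}-F_Y^{[2]}.$$
Then $X\le_n^-Y$ means that $D_n^{X,Y}\ge0$ on $(0,1)$, and $X<_n^-Y$ means that in addition $P_X\ne P_Y$. Each degree implies the next. The function $H^{X,Y}$ is bounded and continuous, and $H^{X+Z,Y+Z}=H^{X,Y}*P_Z$.

For $n\ge2$ and $p\in[0,1]$, Propositions 2.4 and 2.6 of \citet{GZH26} give
\begin{align}
D_n^{X,Y}(p)&=\frac1{(n-2)!}\int_0^p(p-u)^{n-2}\big[F_Y^{-1}(u)-F_X^{-1}(u)\big]\dd u \label{eq-quantile}\\
&=\frac1{(n-1)!}\int\big[(p-F_Y(x))_+^{n-1}-(p-F_X(x))_+^{n-1}\big]\dd x. \label{eq-cdf}
\end{align}
If $\mu^X_{1:k}$ is the expected minimum of $k$ independent copies of $X$, then $\mu^Y_{1:k}-\mu^X_{1:k}=k!\,D_{k+1}^{X,Y}(1)$.

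Call $x\in\R$ a $u$-quantile of $X$ if $F_X(x-)\le u\le F_X(x)$. We have $F_X^{[-2]}(u)=\sup_x\{ux-F_X^{[2]}(x)\}$, and every $u$-quantile attains the supremum \citep{OR02}. Hence, if $x$ is a $u$-quantile of $X$ and $y$ is a $u$-quantile of $Y$,
\begin{equation}
\label{eq-dual}
H^{X,Y}(x)\le D_2^{X,Y}(u)\le H^{X,Y}(y).
\end{equation}
Integrating the second inequality $n-2$ times shows that, for $n\ge3$,
\begin{equation}
\label{eq-linear}
X\le_n^-Y\quad\Longrightarrow\quad\int_0^p(p-u)^{n-3}H^{X,Y}\big(F_Y^{-1}(u)\big)\dd u\ge0,\quad p\in(0,1).
\end{equation}

\subsection{The stable $n$-ISD}

For $X,Y\in L^1$, we say that $X$ is dominated by $Y$ in the \emph{stable $n$-ISD}, written $X\preceq_nY$, if
$$X+Z\le_n^-Y+Z\quad\hbox{for all }Z\in L^1.$$
This relation implies $X\preceq_{n+1}Y$, and it is unchanged when both variables are multiplied by the same positive constant. For $n=1,2$ it coincides with the $n$-SD. We shall use the following known result.

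\begin{theorem}
\label{th-PST}
{\rm\citep[Theorems 1 and 2]{PST20}.} Let $X$ and $Y$ have finite moments of all orders. If $\E[X]<\E[Y]$, then $X+W<_1Y+W$ for some $W$ with finite moments of all orders. If $\E[X]=\E[Y]$ and $\Var(X)>\Var(Y)$, then $X+W<_2Y+W$ for some such $W$.
\end{theorem}

Throughout, $S$ is a fixed random variable with a Schwartz density and support $\R$, such that $\vp_S$ vanishes outside $[-1,1]$. One may take a density proportional to $|\widehat\zeta|^2$, where $\zeta\not\equiv0$ is smooth and supported in $[-1/2,1/2]$. Its zeros are isolated because $\widehat\zeta$ is entire.

\begin{lemma}
\label{le-cancel}
Let $X,Y\in L^1$ and $n\ge3$. If $X\preceq_nY$ and $\vp_X=\vp_Y$ on some interval $[-a,a]$ with $a>0$, then $P_X=P_Y$.
\end{lemma}

\begin{proof}
Put $H=H^{X,Y}$ and $Z_0=S/a$. Then $X+Z_0$ and $Y+Z_0$ have the same law, so $H*P_{Z_0}=0$. Their common quantile function $Q$ is continuous on $(0,1)$, since the support is $\R$.

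Fix $z\in\R$ and let $Z_\ep$ have law $(1-\ep)P_{Z_0}+\ep\delta_z$. Then $H*P_{Z_\ep}=\ep H(\cdot-z)$. Apply \eqref{eq-linear} to $X+Z_\ep$ and $Y+Z_\ep$, divide by $\ep$, and let $\ep\to0$. By bounded convergence,
$$\Phi(p,z):=\int_0^p(p-u)^{n-3}H(Q(u)-z)\dd u\ge0.$$
On the other hand, $H*P_{Z_0}=0$ gives $\E[\Phi(p,Z_0)]=0$. As $\Phi$ is continuous in $z$ and $Z_0$ has support $\R$, we get $\Phi\equiv0$. Differentiating $n-2$ times in $p$ yields $H(Q(p)-z)=0$ for all $z$. Thus $H\equiv0$.
\end{proof}

If $X+Z$ and $Y+Z$ have the same law, then $\vp_X=\vp_Y$ near the origin. So, by Lemma \ref{le-cancel}, the relation $X\prec_nY$ of the introduction holds if and only if $X\preceq_nY$ and $P_X\ne P_Y$.

The next lemma is a form of the inversion formula of \citet{GP51}. It is used in the proofs of both main theorems.

\begin{lemma}
\label{le-inversion}
Let $m$ and $h$ be real integrable functions on $\R$, and let $g(x)=\int_{-\infty}^xh(y)\dd y$. Then
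$$\int g\,(m*h)\dd x=\frac12\,\widehat m(0)\,\widehat h(0)^2+\frac1\pi\lim_{T\to\infty}\int_{1/T}^T\frac{\operatorname{Im}\widehat m(t)}{t}\,|\widehat h(t)|^2\dd t.$$
\end{lemma}

\begin{proof}
The left side equals $\int_0^\infty\rho(v)\dd v$, where $\rho(v)=\int(m*h)(v+y)h(y)\dd y$ is integrable and $\widehat\rho=\widehat m\,|\widehat h|^2$. For $v\ne0$, the functions $\frac12+\frac1\pi\int_{1/T}^Tt^{-1}\sin(tv)\dd t$ converge boundedly to $\id_{\{v>0\}}$. Integrate them against $\rho$.
\end{proof}

\section{Moment inequalities for the stable $n$-ISD}
\label{sect-3}

We begin by showing that the stable $3$-ISD can rank variables with equal means and variances. The lotteries are those of \citet{Mao70}. In the absence of background risk, their third-order ranking in the dual theory is noted by \citet{ELS20}.

\begin{example}
\label{ex-Mao}
Let $I_\alpha$ be a Bernoulli variable with mean $\alpha\in(0,1/2)$, and put $Y=I_\alpha-\alpha$ and $X=-Y$. Then $X$ has the law of $I_{1-\alpha}-(1-\alpha)$. Given $Z\in L^1$ and $p\in(0,1)$, set
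$$\theta_x(s)=\big(p-(1-s)F_Z(x)-sF_Z(x-1)\big)_+^2,\quad s\in[0,1].$$
We have $\int[\theta_x(1)-\theta_x(0)]\dd x=p^2$. Adding a constant $c$ to a variable adds $cp^2/2$ to $F^{[-3]}(p)$. Therefore \eqref{eq-cdf} gives
$$2D_3^{X+Z,Y+Z}(p)=\int\left[(1-2\alpha)\int_0^1\theta_x'(s)\dd s-\int_\alpha^{1-\alpha}\theta_x'(s)\dd s\right]\dd x.$$
The function $\theta_x'$ is convex, so its average over $[0,1]$ is at least its average over $[\alpha,1-\alpha]$. Hence $X\prec_3Y$.
\end{example}

With Section \ref{sect-4} in mind, we state the necessary conditions with an extra summand $W$, which is only assumed integrable.

\begin{proposition}
\label{pr-two}
Let $X,Y,W\in L^1$ satisfy $X+W\preceq_nY+W$ for some $n\ge3$.
\begin{itemize}
\item[{\rm(i)}] $\E[X]\le\E[Y]$.
\item[{\rm(ii)}] If $X,Y\in L^2$ and $\E[X]=\E[Y]$, then $\Var(X)\ge\Var(Y)$.
\item[{\rm(iii)}] If, moreover, $\Var(X)=\Var(Y)$, then $|\vp_X(t)|\le|\vp_Y(t)|$ whenever $\vp_W(t)\ne0$.
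\end{itemize}
\end{proposition}

\begin{proof}
Put $A=X+W$, $B=Y+W$ and $k=n-1$, and let $U$ be uniform on $[0,1]$.

(i) Take independent copies $A_i,U_i$ for $i\le k$, and let $J$ be the index of the smallest $U_i$. As $\ell\to\infty$, the variable $\min_i(A_i+\ell U_i)-\ell U_J$ tends to $A_J$, and it is bounded in modulus by $\max_i|A_i|$. The same holds for $B$. Thus
$$0\le\mu_{1:k}^{B+\ell U}-\mu_{1:k}^{A+\ell U}\longrightarrow\E[Y]-\E[X].$$

(ii) and (iii) Fix $Z\in L^1$ and $w\in(0,1)$, and let $Z_\ell$ have law $wP_Z+(1-w)P_{\ell U}$. The function $F_A-F_B$ is integrable with integral zero, so
$$\int|F_{A+\ell U}-F_{B+\ell U}|\dd x\le2\int|F_A(z)-F_B(z)|\min\{1,|z|/\ell\}\dd z\longrightarrow0.$$
Hence $F_{A+Z_\ell}-F_{B+Z_\ell}\to w(F_{A+Z}-F_{B+Z})$ in $L^1(\R)$. Also $F_{A+Z_\ell}\to wF_{A+Z}$ pointwise, and likewise for $B$. In \eqref{eq-cdf} with $p=1$, the integrand is the difference of the distribution functions times a bounded factor. Passing to the limit, we obtain
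$$\int\big[(1-wF_{B+Z})^k-(1-wF_{A+Z})^k\big]\dd x\ge0,\quad w\in(0,1).$$
This polynomial in $w$ has no constant or linear term. Its quadratic coefficient is therefore nonnegative, that is, $\int(F_{B+Z}^2-F_{A+Z}^2)\dd x\ge0$.

The Gini mean difference of $V\in L^1$ has the two standard expressions
$$2\int F_V(1-F_V)\dd x=\frac1\pi\int\frac{1-|\vp_V(t)|^2}{t^2}\dd t.$$
Since the means of $A+Z$ and $B+Z$ agree, it follows that
\begin{equation}
\label{eq-gini}
\int\kappa(t)|\vp_Z(t)|^2\dd t\ge0,\qquad\kappa(t):=\frac{|\vp_Y(t)|^2-|\vp_X(t)|^2}{t^2}\,|\vp_W(t)|^2.
\end{equation}
With $\kappa(0)=\Var(X)-\Var(Y)$, the function $\kappa$ is even, bounded and continuous.

For $\xi\ne0$ and $\theta\in\{0,1\}$, let $Z$ have density proportional to $(1+\theta\cos\xi x)e^{-x^2/(2\sigma^2)}$. Then $\vp_Z(t)$ is proportional to
$$e^{-\sigma^2t^2/2}+\frac\theta2\left(e^{-\sigma^2(t-\xi)^2/2}+e^{-\sigma^2(t+\xi)^2/2}\right).$$
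Multiply \eqref{eq-gini} by $\sigma$ and let $\sigma\to\infty$. The cross terms vanish, and we get $\kappa(0)+\theta^2\kappa(\xi)/2\ge0$. The choice $\theta=0$ gives (ii), and $\theta=1$ gives (iii).
\end{proof}

The third moment is harder. For each background risk, \eqref{eq-linear} gives one inequality for every level $p$. We look for a background for which a positive combination of these inequalities can be evaluated by Lemma \ref{le-inversion}. It will be a measure of infinite mass, whose convolution with $P_{Y+W}$ has the density $g$ of the following lemma. The lemma is proved in Appendix \ref{app-test}.

Put $b(x)=1/\la x\ra$ for $x\le0$ and $b(x)=1$ for $x>0$. Note that $b(x+z)\le\la z\ra b(x)$.

\begin{lemma}
\label{le-test}
For every $n\ge4$, there exist $a>0$ and a smooth increasing bijection $G$ of $\R$, with derivative $g$, such that:
\begin{itemize}
\item[{\rm(a)}] $b/C\le g\le Cb$, $g(x)\to1$ as $x\to\infty$, and $g'$ is integrable;
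\item[{\rm(b)}] $\widehat{g'}$ vanishes outside $[-a,a]$, and $G*\lambda=G$ whenever $\|\lambda\|<\infty$ and $\widehat\lambda=1$ on $[-a,a]$;
\item[{\rm(c)}] for some function $\omega\ge0$,
$$\frac1{g(x)}-1=\int(p-G(x))_+^{n-3}\,\omega(p)\dd p,\quad x\in\R.$$
\end{itemize}
\end{lemma}

\begin{theorem}
\label{th-third}
Let $X,Y\in L^3$ and $W\in L^1$ satisfy $X+W\prec_nY+W$ for some $n\ge3$. If $\E[X]=\E[Y]$ and $\Var(X)=\Var(Y)$, then $\E[X^3]<\E[Y^3]$.
\end{theorem}

\begin{proof}
We may assume $n\ge4$. Take $a$, $G$, $g$ and $\omega$ from Lemma \ref{le-test}, and put $A=X+W$ and $B=Y+W$. By property (a),
\begin{equation}
\label{eq-gconv}
g*|\lambda|\le C\|\lambda\|\,g\quad\hbox{for every signed measure }\lambda.
\end{equation}

\emph{Step 1: a positive deconvolution.} We use a geometric series of convolution powers, as in the smoothing arguments of \citet{RS88} and \citet{PST20}. Let $\eta$ be a real Schwartz function with $\widehat\eta=1$ on $[-a,a]$, and put $\psi=\eta-\eta*P_B$. Then $\|\psi\|\le\E\|\eta-\eta(\cdot-B)\|$.

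Multiplying $X$, $Y$ and $W$ by the same positive constant changes neither the hypotheses nor the conclusion. By dominated convergence, we may therefore assume that $\|\psi\|$ is as small as we wish. Define
$$\nu=\delta_0+\sum_{j\ge1}\psi^{*j},\qquad\Lambda=G*\nu.$$
On $[-a,a]$ we have $\vp_B=1-\widehat\psi\ne0$ and $\widehat\nu=1/\vp_B$. Also $\|\nu-\delta_0\|\le\|\psi\|/(1-\|\psi\|)$. So, for small $\|\psi\|$, property (b) and \eqref{eq-gconv} give
\begin{equation}
\label{eq-Lambda}
\Lambda*P_B=G,\qquad g/2\le\Lambda'\le2g.
\end{equation}
In particular, $\Lambda$ is an increasing bijection of $\R$.

\emph{Step 2: integrability.} Put $H=H^{X,Y}$ and $\Gamma=F_X^{[3]}-F_Y^{[3]}$, so that $\Gamma'=H$. As the first two moments agree, we also have
$$H(x)=\E[(X-x)_+]-\E[(Y-x)_+],\qquad2\Gamma(x)=\E[(Y-x)_+^2]-\E[(X-x)_+^2].$$
Use these formulas for $x>0$ and the definitions for $x\le0$. They show that $\|H\|<\infty$, and that $\Gamma$ is integrable and vanishes at $\pm\infty$. Since $\Gamma'''=P_X-P_Y$ in the sense of distributions,
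\begin{equation}
\label{eq-Gamma}
\vp_X(t)-\vp_Y(t)=it^3\,\widehat\Gamma(t),\qquad\gamma:=\widehat\Gamma(0)=\frac{\E[Y^3]-\E[X^3]}6.
\end{equation}
Moreover, $H^{A,B}=H*P_W$ satisfies $\|H^{A,B}\|<\infty$.

\emph{Step 3: using $\Lambda$ as a background risk.} We claim that
\begin{equation}
\label{eq-infinite}
\int(p-G)_+^{n-3}\,g\,(H^{A,B}*\Lambda')\dd x\ge0\quad\hbox{for every }p\in\R.
\end{equation}
Fix $p$, and choose $R_0$ with $\Lambda(-R_0)<p<\Lambda(R_0)$. For $R\ge R_0$, let $\Lambda_R$ be the continuous function that equals $\Lambda$ on $[-R,R]$ and is constant on either side of this interval. Put $M=\Lambda(R)-\Lambda(-R)$, and let $Z_R$ have density $\Lambda_R'/M$. Then
$$G_R:=\Lambda_R*P_B=\Lambda(-R)+MF_{B+Z_R}.$$
Apply \eqref{eq-linear} to $A+Z_R\le_n^-B+Z_R$ at the level $(p-\Lambda(-R))/M$, and substitute $u=F_{B+Z_R}(x)$. This gives
\begin{equation}
\label{eq-finite}
\int(p-G_R)_+^{n-3}\,G_R'\,(H^{A,B}*\Lambda_R')\dd x\ge0.
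\end{equation}
As $R\to\infty$, the integrand tends pointwise to that of \eqref{eq-infinite}.

To dominate it, note that $0\le G_R'\le g$ and $|H^{A,B}*\Lambda_R'|\le Cg$, by \eqref{eq-gconv} and \eqref{eq-Lambda}. Furthermore,
$$G_R\ge G_*:=\min\{\Lambda,\Lambda(R_0)\}*P_B.$$
We have $G_*(x)\ge-C\log(2+|x|)$, because $\Lambda'\le Cb$ and $B\in L^1$. Also $G_*(x)\to\Lambda(R_0)$ as $x\to\infty$, so $G_*>p$ to the right of some point $x_1$. Thus the integrand of \eqref{eq-finite} is bounded in modulus by the integrable function
$$C\,[\log(2+|x|)]^{n-3}\,b(x)^2\,\id_{\{x\le x_1\}},$$
and \eqref{eq-infinite} follows.

\emph{Step 4: combining the levels.} Put $h=g'$ and $m=\Gamma*P_W*\nu$. Both are integrable, and $H^{A,B}*\Lambda'=m*h$ by integration by parts. Integrate \eqref{eq-infinite} against $\omega(p)\dd p$. By property (c), the double integral converges absolutely, and
$$\int(1-g)\,(m*h)\dd x\ge0.$$
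Here $\widehat h(0)=1$, and $\widehat m=\widehat\Gamma/\vp_Y$ on $[-a,a]$. By \eqref{eq-Gamma},
$$\widehat m(0)=\gamma,\qquad\operatorname{Im}\widehat m(t)=\frac1{t^3}\left(1-\operatorname{Re}\frac{\vp_X(t)}{\vp_Y(t)}\right),\quad0<t\le a.$$
Since $\int(m*h)\dd x=\gamma$, Lemma \ref{le-inversion} now yields
\begin{equation}
\label{eq-key}
\frac\gamma2\ \ge\ \frac1\pi\int_0^a\left(1-\operatorname{Re}\frac{\vp_X(t)}{\vp_Y(t)}\right)\frac{|\widehat h(t)|^2}{t^4}\dd t.
\end{equation}

On $[-a,a]$ we have $\vp_W\ne0$, so $|\vp_X/\vp_Y|\le1$ there by Proposition \ref{pr-two}(iii). Hence the integrand in \eqref{eq-key} is nonnegative. If $\gamma\le0$, it must vanish. As $\widehat h\ne0$ near the origin, this forces $\vp_X=\vp_Y$, and so $\vp_A=\vp_B$, near the origin. Lemma \ref{le-cancel} then gives $P_A=P_B$, contrary to $A\prec_nB$. Therefore $\gamma>0$.
\end{proof}

Taking $W=0$ gives the counterpart of Fishburn's inequalities.

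\begin{corollary}
\label{co-lex}
Let $X,Y\in L^3$ satisfy $X\prec_nY$ for some $n\ge3$. Then one of the following holds:
\begin{itemize}
\item[{\rm(i)}] $\E[X]<\E[Y]$;
\item[{\rm(ii)}] $\E[X]=\E[Y]$ and $\Var(X)>\Var(Y)$;
\item[{\rm(iii)}] the means and the variances agree, $\E[X^3]<\E[Y^3]$, and $|\vp_X|\le|\vp_Y|$ on $\R$.
\end{itemize}
\end{corollary}

Case (iii) occurs by Example \ref{ex-Mao}, so three moments are needed. If the fourth moments are finite in case (iii), expanding $|\vp_X|^2\le|\vp_Y|^2$ at the origin shows that the kurtosis of the dominating variable $Y$ is at least that of $X$.

Requiring dominance under \emph{every} background risk may look demanding. The next proposition, proved in Appendix \ref{app-proofs}, shows that for $X,Y\in L^3$ it is the same as requiring dominance under all background risks near a given one. Let $\mathcal P_2$ be the complete metric space of laws with finite variance under the quadratic Wasserstein distance.

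\begin{proposition}
\label{pr-generic}
Let $X,Y\in L^3$ and $n\ge3$. If $X\preceq_nY$ fails, then the set $\{P_Z\in\mathcal P_2:X+Z\le_n^-Y+Z\}$ is closed and nowhere dense.
\end{proposition}

\begin{corollary}
\label{co-generic}
Let $X,Y\in L^3$ have different laws and the same first three moments. For all $P_Z$ in a dense $G_\delta$ subset of $\mathcal P_2$, the variables $X+Z$ and $Y+Z$ are incomparable in the $n$-ISD for every $n\ge1$. In particular, $\E[Z^2]$ can be arbitrarily small.
\end{corollary}

\begin{proof}
By Theorem \ref{th-third}, both $X\preceq_nY$ and $Y\preceq_nX$ fail for every $n\ge3$. Apply Proposition \ref{pr-generic} and Baire's theorem. Incomparability at degree three implies incomparability at degrees one and two.
\end{proof}

\section{The $n$-ISD under sufficiently noisy background risk}
\label{sect-4}

We now show that the necessary conditions of Section \ref{sect-3} are also sufficient when all moments are finite. Statement (i) below says that every integrable background risk noisier than $W$ ranks $X$ strictly below $Y$ in the $n$-ISD.

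\begin{theorem}
\label{th-main}
Let $X$ and $Y$ have finite moments of all orders, and let $n\ge3$. The following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] There exists $W\in L^1$ such that $X+W\prec_nY+W$.
\item[{\rm(ii)}] For every $r\in[1,\infty)$, there exists $W\in L^r$ such that $X+W\prec_3Y+W$.
\item[{\rm(iii)}] One of the following holds:
\begin{itemize}
\item[{\rm(a)}] $\E[X]<\E[Y]$;
\item[{\rm(b)}] $\E[X]=\E[Y]$ and $\Var(X)>\Var(Y)$;
\item[{\rm(c)}] the means and the variances agree, $\E[X^3]<\E[Y^3]$, and $|\vp_X|\le|\vp_Y|$ in a neighborhood of the origin.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Since $\vp_W\ne0$ near the origin, (i) implies (iii) by Proposition \ref{pr-two} and Theorem \ref{th-third}. In cases (a) and (b), statement (ii) follows from Theorem \ref{th-PST}. It remains to derive (ii) from (c). Put $\gamma=(\E[Y^3]-\E[X^3])/6>0$.

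\emph{Step 1: the background risk.} Choose $a>0$ such that $|\vp_X|\le|\vp_Y|$ and $\vp_X+\vp_Y\ne0$ on $[-2a,2a]$. Let $\chi\ge0$ be smooth, even, equal to $1$ on $[-a,a]$, and supported in $(-2a,2a)$. The smooth function $\vp_X-\vp_Y$ vanishes to third order at the origin. Hence
$$\widehat m(t)=\chi(t)\,\frac{\vp_X(t)-\vp_Y(t)}{it^3\,[\vp_X(t)+\vp_Y(t)]}$$
defines a real Schwartz function $m$. It satisfies
\begin{equation}
\label{eq-msign}
\widehat m(0)=\frac\gamma2,\qquad\operatorname{Im}\widehat m(t)=\chi(t)\,\frac{|\vp_Y(t)|^2-|\vp_X(t)|^2}{t^3\,|\vp_X(t)+\vp_Y(t)|^2}\ge0,\quad t>0.
\end{equation}

Put $\beta=r+2$, let $T$ have density proportional to $\la x\ra^{-\beta}$, and define
$$W=\ell T+S/a\in L^r,$$
where $\ell\ge1$ will be chosen at the end. Fix $Z\in L^1$ and $p\in(0,1)$. In the rest of the proof, $C$ does not depend on $\ell$, $Z$ or $p$.

Put $A=X+W+Z$, $B=Y+W+Z$, and
$$F=\frac{F_A+F_B}2,\qquad f=F',\qquad\Delta=\frac{F_A-F_B}2.$$
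The density $f$ is smooth and positive. It is a mixture of translates of the density of $\ell T$, from which it inherits the bounds
\begin{equation}
\label{eq-flat}
|f'(x)|\le\frac\beta\ell f(x),\qquad f(x+z)\le\la z\ra^\beta f(x).
\end{equation}
Since $\vp_W$ vanishes outside $[-a,a]$, we have $\widehat{\Delta'}=it^3\,\widehat m\widehat f$. Consequently,
\begin{equation}
\label{eq-Delta}
\Delta=(m*f')'=m'*f',\qquad|\Delta|\le Cf/\ell.
\end{equation}

\emph{Step 2: reduction to a quadratic form.} Put $x_0=F^{-1}(p)$ and $u=p-F$. By \eqref{eq-cdf},
$$D_3^{A,B}(p)=\frac12\int\big[(u+\Delta)_+^2-(u-\Delta)_+^2\big]\dd x.$$
For all real numbers $u$ and $\Delta$,
$$\frac12\big[(u+\Delta)_+^2-(u-\Delta)_+^2\big]=2u_+\Delta+\frac12\operatorname{sgn}(\Delta)\,(|\Delta|-|u|)_+^2.$$
If $|x-x_0|\ge1$, then $|u(x)|\ge2^{-\beta}f(x)$ by \eqref{eq-flat}. By \eqref{eq-Delta}, the last term therefore vanishes at such $x$ once $\ell$ exceeds a constant. If $|x-x_0|<1$, its modulus is at most $Cf(x_0)^2/\ell^2$. Integrating $u_+\Delta$ by parts, we get
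\begin{equation}
\label{eq-quadratic}
D_3^{A,B}(p)\ge2\int_{-\infty}^{x_0}f\,(m*f')\dd x-\frac C{\ell^2}f(x_0)^2.
\end{equation}

\emph{Step 3: the sign of the quadratic form.} Put $h=f'\id_{(-\infty,x_0)}$ and $g(x)=f(\min\{x,x_0\})$, so that $g(x)=\int_{-\infty}^xh(y)\dd y$. By Lemma \ref{le-inversion} and \eqref{eq-msign},
$$\int g\,(m*h)\dd x\ge\frac\gamma4f(x_0)^2.$$
Moreover,
\begin{align*}
&\int_{-\infty}^{x_0}f\,(m*f')\dd x-\int g\,(m*h)\dd x\\
&\quad=\iint_{x<x_0<y}f(x)m(x-y)f'(y)\dd x\dd y-\iint_{y<x_0<x}f(x_0)m(x-y)f'(y)\dd x\dd y.
\end{align*}
In both double integrals, $x$ and $y$ lie within distance $|x-y|$ of $x_0$. By \eqref{eq-flat}, the right side is bounded in modulus by
$$\frac\beta\ell f(x_0)^2\int|z|\,\la z\ra^{2\beta}|m(z)|\dd z\le\frac C\ell f(x_0)^2.$$
Inserting these estimates in \eqref{eq-quadratic} gives
$$D_3^{A,B}(p)\ge\left(\frac\gamma2-\frac C\ell\right)f(x_0)^2.$$
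For one sufficiently large $\ell$, this is positive for all $Z$ and $p$. Thus $X+W\prec_3Y+W$.
\end{proof}

The condition on the moduli has no counterpart for the $3$-SD, and it does not follow from the other conditions in (c).

\begin{example}
Let $V$ be exponential with mean one, and let $N$ be standard normal. The variables $1-V$, $N$ and $V-1$ have mean zero, variance one, and third moments $-2$, $0$ and $2$. By Theorem 4.2 of \citet{GZH26}, background risk can rank any two of them in the $3$-SD according to their third moments. However,
$$|\vp_V(t)|^2=\frac1{1+t^2}>e^{-t^2}=|\vp_N(t)|^2,\quad t\ne0.$$
So condition (c) holds for the pairs $(N,V-1)$ and $(1-V,V-1)$, and fails for $(1-V,N)$. For the last pair, no integrable background risk creates a strict inverse dominance, of any fixed degree, that survives all further noise.
\end{example}

Statement (iii) of Theorem \ref{th-main} does not involve $n$. One might suspect that the stable orders themselves coincide from some degree on. The following proposition, proved in Appendix \ref{app-proofs}, rules this out.

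\begin{proposition}
\label{pr-strict}
For every $n\ge3$, there exist a three-valued $X$ and a two-valued $Y$ such that $X\prec_{n+1}Y$ holds and $X\preceq_nY$ fails.
\end{proposition}

The implication (i)$\Rightarrow$(iii) of Theorem \ref{th-main} needs only third moments. The proof of the converse uses higher moments to control the tails of $m$. We leave the following point open.

\begin{question}
What is the weakest moment assumption on $X$ and $Y$ under which condition {\rm(c)} implies statement {\rm(i)} of Theorem \ref{th-main}?
\end{question}

\appendix

\begin{center}
\LARGE{\bf Appendices}
\end{center}

\section{Construction of the test function}
\label{app-test}

This appendix proves Lemma \ref{le-test}. We start from a function whose inverse has derivatives of alternating signs. We then show that a slight smoothing by $S$ preserves any finite number of these signs. Constants may depend on $n$, and $\asymp$ means that the ratio of the two sides lies between positive constants.

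Let $G$ be a smooth bijection of $\R$ with $G'>0$, and let $q$ be its inverse. By induction on $k$,
\begin{equation}
\label{eq-inverse}
q^{(k)}\circ G=\frac{\Pi_k[G]}{(G')^{2k-1}},\qquad\Pi_1=1,\quad\Pi_{k+1}=G'\,\Pi_k'-(2k-1)G''\,\Pi_k.
\end{equation}
Thus $\Pi_k[G]$ is a fixed linear combination of products $G^{(j_1)}\cdots G^{(j_{k-1})}$, where $j_i\ge1$ and $\sum_ij_i=2k-2$.

Put $b_1=b$ and, for $j,k\ge2$,
$$b_j(x)=\begin{cases}\la x\ra^{-j},&x\le0,\\ \la x\ra^{-j-1},&x>0,\end{cases}\qquad B_k(x)=\begin{cases}\la x\ra^{2-2k},&x\le0,\\ \la x\ra^{-k-1},&x>0.\end{cases}$$
For all $j\ge1$ we have $b_{j+1}\le b_j$ and $b_j(x+z)\le\la z\ra^{j+1}b_j(x)$. For the indices occurring in $\Pi_k$ with $k\ge2$,
\begin{equation}
\label{eq-product}
b_{j_1}\cdots b_{j_{k-1}}\le B_k.
\end{equation}
For $x\le0$ this is an equality. For $x>0$, the left side is $\la x\ra^{-(k-1)-2s}$, where $s\ge1$ is the number of indices $j_i\ge2$.

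Now define
$$q_0(u)=u+1-r_0(u),\qquad r_0(u)=\int_0^1e^{-cu}\dd c.$$
This is an increasing bijection of $\R$ with $q_0(0)=0$. Its derivatives are
$$q_0'(u)=1+\int_0^1ce^{-cu}\dd c,\qquad(-1)^{k-1}q_0^{(k)}(u)=\int_0^1c^ke^{-cu}\dd c,\quad k\ge2.$$
Write $x=q_0(u)$, and consider the two half-lines in turn.

For $u\le0$, we have $r_0(u)\ge1+|u|/2$, and so $\la x\ra=|u|+r_0(u)\asymp r_0(u)$. By Chebyshev's integral inequality, $\int_0^1c^ke^{-cu}\dd c$ lies between $r_0(u)/(k+1)$ and $r_0(u)$. Hence $(-1)^{k-1}q_0^{(k)}(u)\asymp\la x\ra$ for all $k\ge1$.

For $u>0$, we have $u\le x\le u+1$ and $\int_0^1c^ke^{-cu}\dd c\asymp(1+u)^{-k-1}$. Hence $(-1)^{k-1}q_0^{(k)}(u)\asymp b_k(x)$ for all $k\ge1$.

Let $G_0$ be the inverse of $q_0$. Apply \eqref{eq-inverse} with the roles of the two functions exchanged, using \eqref{eq-product} when $x>0$. This gives
$$G_0'\asymp b_1,\qquad|G_0^{(j)}|\le Cb_j,\quad2\le j\le n.$$
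Applying \eqref{eq-inverse} as written gives
\begin{equation}
\label{eq-margin}
(-1)^{k-1}\Pi_k[G_0]\asymp B_k,\quad2\le k\le n-1.
\end{equation}

For $\ep\in(0,1]$, put $G=G_0*P_{\ep S}$ and $a=1/\ep$. Since $S$ has finite moments of all orders, the mean value theorem gives
$$|G^{(j)}-G_0^{(j)}|\le C\ep\,b_j,\quad1\le j\le n-1.$$
By \eqref{eq-product}, it follows that $|\Pi_k[G]-\Pi_k[G_0]|\le C\ep B_k$ for $2\le k\le n-1$. Fix $\ep$ so small that $g=G'\asymp b_1$ and \eqref{eq-margin} holds with $G$ in place of $G_0$. As $b_1$ is not integrable at either end of $\R$, the function $G$ is an increasing bijection.

Property (a) follows from these bounds and from $G_0'(x)\to1$ as $x\to\infty$. Property (b) holds because $\vp_{\ep S}$ vanishes outside $[-a,a]$. Indeed, $g'=G_0''*P_{\ep S}$, and $P_{\ep S}*\lambda=P_{\ep S}$ for the measures $\lambda$ in question. The convolutions with $G_0$ converge absolutely, since $G_0$ grows at most linearly.

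Finally, let $q$ be the inverse of $G$. By \eqref{eq-inverse}, for $2\le k\le n-1$ the function $(-1)^{k-1}q^{(k)}$ is positive and tends to zero at $+\infty$. Also $q'(u)\to1$ as $u\to\infty$. Integrating $n-2$ times from $+\infty$ and using Tonelli's theorem, we get
$$q'(u)-1=\int(p-u)_+^{n-3}\,\omega(p)\dd p,\qquad\omega=\frac{(-1)^{n-2}q^{(n-1)}}{(n-3)!}>0.$$
With $u=G(x)$, this is property (c). \qed

\section{Proofs}
\label{app-proofs}

\subsection{Proof of Proposition \ref{pr-generic}}

By \eqref{eq-quantile}, for any couplings of integrable variables,
\begin{equation}
\label{eq-Lip}
\big|D_n^{A,B}(p)-D_n^{A',B'}(p)\big|\le p^{n-2}\big(\E|A-A'|+\E|B-B'|\big).
\end{equation}
Hence the set in question is closed. Since $X\preceq_nY$ fails, truncation and \eqref{eq-Lip} give a bounded $Z_0$ and a point $p_0\in(0,1)$ with $D_n^{X+Z_0,Y+Z_0}(p_0)<0$.

The laws of bounded variables are dense in $\mathcal P_2$. It therefore suffices to approximate the law of a bounded $Z_1$ from outside the set. Fix $\ep>0$. For large $d$, put $w=\ep/d^2$ and let $Z$ have law $wP_{Z_0-d}+(1-w)P_{Z_1}$. Its squared Wasserstein distance from $P_{Z_1}$ is at most $w(d+C)^2$, which tends to $\ep$.

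Let $X_d$ and $Y_d$ be the projections of $X$ and $Y$ onto $[-d/3,d/3]$. Since $X,Y\in L^3$,
$$\tau:=\E|X-X_d|+\E|Y-Y_d|=o(d^{-2}).$$
For large $d$, the support of $X_d+Z_0-d$ lies to the left of that of $X_d+Z_1$. Hence $F_{X_d+Z}^{-1}(wv)=F_{X_d+Z_0}^{-1}(v)-d$ for $v\in(0,1)$, and the same holds for $Y_d$. By \eqref{eq-quantile},
$$D_n^{X_d+Z,Y_d+Z}(wp_0)=w^{n-1}D_n^{X_d+Z_0,Y_d+Z_0}(p_0).$$
Applying \eqref{eq-Lip} on both sides, we find
$$w^{1-n}D_n^{X+Z,Y+Z}(wp_0)\le D_n^{X+Z_0,Y+Z_0}(p_0)+\tau+\tau/w.$$
The right side is negative for large $d$, so $X+Z\le_n^-Y+Z$ fails. \qed

\subsection{Proof of Proposition \ref{pr-strict}}

Let $X$ take the values $0,2,4$ with probabilities $1/8,6/8,1/8$, and let $Y_0$ take the values $1,3$ with equal probabilities. Both have first three moments $2$, $5$ and $14$. The set of $c$ with $X\preceq_nY_0+c$ is a closed half-line $[c_n,\infty)$. Here $c_n\le1$ because $X\le_1Y_0+1$, and $c_n>0$ by Theorem \ref{th-third}. It suffices to prove that $c_{n+1}<c_n$, for then we may take $Y=Y_0+c_{n+1}$.

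Put $c=c_n$, $V=Y_0+c$, $H_0=H^{X,Y_0}$ and $H=H^{X,V}$. The function $H_0$ vanishes outside $(0,4)$, is linear between consecutive integers, and takes the values $1/8,-2/8,1/8$ at $1,2,3$. The difference $H(x)-H_0(x)=\int_{x-c}^xF_{Y_0}(y)\dd y$ is nonnegative, and it is at least $c/4$ for $x\ge3/2$.

Let $\rho=1-c/8$ and $\lambda=\sum_{j\ge0}(j+1)\rho^j\delta_j$. For $k\ge0$, the number $8(H_0*\lambda)(k+1)$ is the coefficient of $z^k$ in
$$\frac{(1-z)^2}{(1-\rho z)^2}=\left(1-\frac{(1-\rho)z}{1-\rho z}\right)^2.$$
This coefficient equals $1$ for $k=0$, and it is always at least $-2(1-\rho)$. Hence $H_0*\lambda$ is nonnegative on $(-\infty,1]$, at least $1/32$ on $[1/2,3/2]$, and at least $-c/32$ everywhere. It follows that
\begin{equation}
\label{eq-positive}
H*\lambda\ge\frac c{32}\,\id_{[1/2,\infty)}.
\end{equation}

Fix $Z\in L^1$ and $p\in(0,1)$. Write $D_k=D_k^{X+Z,V+Z}$, $N=\max_{[0,p]}D_2$ and $x=F_{X+Z}^{-1}(p)$. Every $y\le x$ is a $u$-quantile of $X+Z$ for some $u\le p$, so $(H*P_Z)(y)\le N$ by \eqref{eq-dual}. Since $V\ge1$, \eqref{eq-positive} gives
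$$F_{V+Z}(x+1/2)\le F_Z(x-1/2)\le\frac{32}c(H*\lambda*P_Z)(x)\le KN,\qquad K:=\frac{32\,\lambda(\R)}c.$$
Therefore $D_1(u)\ge1/2$ for $KN<u\le p$. Also $|D_1|\le4$, because $X$ and $V$ take values in $[0,4]$. Thus $N\ge D_2(p)\ge p/2-9KN/2$, that is, $N\ge p/(2+9K)$.

Let $\mathcal K$ be the set of $4$-Lipschitz functions on $[0,1]$ that vanish at $0$, have maximum at least $1/(2+9K)$, and have a nonnegative $(n-2)$-fold integral from $0$. Since $X\preceq_nV$, the function $v\mapsto D_2(pv)/p$ belongs to $\mathcal K$. The set $\mathcal K$ is compact in the uniform norm. On it, the $(n-1)$-fold integral evaluated at $1$ is continuous and strictly positive, and so has a minimum $\delta>0$. Hence
$$D_{n+1}(p)\ge\delta p^n\quad\hbox{for all }Z\in L^1\hbox{ and }p\in(0,1).$$
Subtracting a constant $s$ from $V$ lowers $D_{n+1}(p)$ by $sp^n/n!$. We conclude that $c_{n+1}\le c_n-n!\,\delta$. \qed

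\end{document}
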